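# Existence and classification of stationary determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Lavancier, Møller and Rubak for stationary determinantal point processes (DPPs) on $\mathbb R^d$ assumes that the kernel is a continuous, translation invariant and square integrable covariance function. We impose invariance on the process instead. For $d\ge2$ we determine all stationary and isotropic DPPs, assuming only that the kernel is measurable. Up to superposition with an independent Poisson process, they are the known spectral models and a planar family built from Laguerre functions, with one exception: mixtures of two Poisson processes. Without isotropy, every continuous kernel of a stationary DPP is equivalent to a real translation invariant kernel or to a Hermitian twisted convolution kernel. For the latter we give a necessary and sufficient spectral condition for existence.

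## 1 Introduction

A DPP is specified by a kernel, and the first question about a proposed model is whether it exists. This paper determines which stationary and isotropic DPPs exist in dimension at least two, and also studies anisotropic DPPs with continuous kernels.

### 1.1 Background and aim of the paper

The standard existence criterion is due to Macchi (1975) and Soshnikov (2000). In the form given in Theorem 2.3 of Lavancier, Møller and Rubak (2012), henceforth LMR, it involves two conditions on the kernel $C$:

- (C1) $C$ is continuous, Hermitian and non-negative definite.
- (C2) For every compact $S$, the operator with kernel $C$ on $L^2(S)$ has no eigenvalue above one.

Given (C1), the DPP exists if and only if (C2) holds. For stationary models LMR also assume $C(x,y)=C_0(x-y)$ with $C_0\in L^2(\mathbb R^d)$. They prove that existence then amounts to $\varphi\le1$, where $\varphi$ is the Fourier transform of $C_0$ (their Proposition 3.1 and Corollary 3.3).

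These assumptions do not follow from stationarity. The Poisson kernel is discontinuous, the Ginibre kernel is not translation invariant, and some stationary DPPs have no Hermitian kernel. Our aims are:

1. to show that a stationary DPP determines its continuous kernel, up to the obvious transformations (Theorem 2.1);
2. to find the possible forms of that kernel, and to extend the spectral condition to all the Hermitian ones (Theorem 3.1);
3. to list all stationary and isotropic DPPs for $d\ge2$, without (C1) or any other assumption on the Borel function $C$ (Theorem 3.2, our main result).

### 1.2 Invariant kernels versus invariant processes

Earlier classifications of invariant DPPs assume a Hermitian holomorphic kernel; see Krishnapur (2006) and Fang et al. (2026). Invariant DPPs have also been constructed from group representations (Abreu et al., 2017; Björklund and Byléhn, 2025). In particular, the individual terms of our planar family (3.4) are the kernels of Haimi and Hedenmalm (2013) and Shirai (2015). What is new here is that our list is complete.

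For non-Hermitian kernels, Poinas (2024) gives existence criteria on finite sets and leaves continuous spaces open. On infinite sets, uniqueness of the kernel is known for symmetric kernels (Stevens, 2021) and when no $2\times2$ minor on four distinct points vanishes (Mantelos, 2026). We need neither assumption.

We use the theorem of Loewy (1986) on principal minors, the classification of multipliers going back to Bargmann (1954), and the Weyl transform. The positivity part of our spectral condition is a form of the quantum Bochner theorem (Kastler, 1965; Loupias and Miracle-Sole, 1966). Lemma B.3 is a crude version of cycle bounds of Rump (2003).

### 1.3 Outline

Section 2 treats uniqueness, Section 3 contains the existence results and examples, and Section 4 states what remains open. The proofs are in Appendices A–D.

## 2 Definition and uniqueness of kernels

### 2.1 Definition

A *kernel* is a Borel function $C:\mathbb R^d\times\mathbb R^d\to\mathbb C$. A simple locally finite point process $X$ is a DPP with kernel $C$ if it has locally integrable product densities
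$$\rho^{(n)}(x_1,\dots,x_n)=\det[C](x_1,\dots,x_n),\qquad n\ge1,$$
where $[C](x_1,\dots,x_n)$ is the matrix $(C(x_i,x_j))$. We write $\rho$ for the intensity, $g$ for the pair correlation function, $N(S)$ for the number of points in $S$, and
$$q(x,y)=C(x,y)C(y,x)=\rho(x)\rho(y)(1-g(x,y)).$$
The process is *stationary* if its distribution is invariant under translations, and *isotropic* if it is invariant under $SO(d)$. A *motion* is a rotation followed by a translation.

If $C$ is bounded on $S\times S$ with $S$ compact, Hadamard's inequality gives
$$\rho^{(n)}\le c_S^n\,n^{n/2}\quad\text{on }S^n.\tag{2.1}$$
Under this bound $N(S)$ has all exponential moments, and the product densities determine the distribution of $X\cap S$.

### 2.2 Uniqueness

The determinants do not change if $C$ is replaced by $C^T(x,y)=C(y,x)$, or by
$$C'(x,y)=h(x)C(x,y)/h(y)\tag{2.2}$$
with $h$ nowhere zero. In the second case we call the kernels *equivalent* and write $C'\simeq C$. For continuous kernels $h$ is required to be continuous. For Borel kernels, identities are understood almost everywhere, and the diagonal is always kept equal to the intensity.

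The following two results are proved in Appendix A.

**Theorem 2.1.** *Let $X$ be a DPP with a continuous kernel $C$ and everywhere positive intensity. Suppose that $X$ is stationary, or that $d\ge2$ and $g(x,y)>0$ for $x\neq y$. Then every continuous kernel of $X$ is equivalent to $C$ or to $C^T$.*

For genuinely complex kernels, (C1) thus becomes part of the conclusion, even without stationarity.

**Corollary 2.2.** *Let $d\ge2$, and let $C$ be continuous with $C(x,x)>0$ and $\det[C](x,y)>0$ for $x\ne y$. Suppose $C$ is not equivalent to a real kernel. Then a DPP with kernel $C$ exists if and only if $C$ is equivalent to a kernel satisfying (C1)–(C2).*

## 3 Stationary models

### 3.1 Twisted kernels

For a real skew-symmetric matrix $B$, consider the Hermitian kernel
$$C(x,y)=C_0(x-y)\,e^{\pi i\,x\cdot By},\qquad C_0(-x)=\overline{C_0(x)}.\tag{3.1}$$
Translating both arguments by $t$ gives (2.2) with $h(x)=e^{\pi i x\cdot Bt}$. So a DPP with this kernel is stationary.

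Choose orthonormal coordinates $x=(x',x'',x''')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^l$ in which
$$x\cdot By=\sum_{j=1}^m b_j(x_j'y_j''-x_j''y_j'),\qquad b_j>0,$$
and put $b=b_1\cdots b_m$. For $\xi\in\mathbb R^l$, define unitary operators on $L^2(\mathbb R^m)$ by
$$(U_\xi(x)\psi)(s)=\exp\Big(2\pi i\,\xi\cdot x'''+2\pi i\sum_j b_jx_j''(s_j-x_j'/2)\Big)\psi(s-x').$$
We call a measurable family $\Phi(\xi)$ of self-adjoint operators on $L^2(\mathbb R^m)$ *admissible* if
$$0\le\Phi(\xi)\le I\quad\text{a.e.},\qquad\int_{\mathbb R^l}\operatorname{tr}\Phi(\xi)\,d\xi<\infty.$$
Such a family defines the bounded continuous function
$$C_0(x)=b\int_{\mathbb R^l}\operatorname{tr}\big(\Phi(\xi)U_\xi(x)\big)\,d\xi.\tag{3.2}$$
If $l=0$, the integrals are omitted. If $B=0$, then $b=1$ and $\Phi$ is the scalar spectral density $\varphi$.

### 3.2 A spectral condition for existence

The next theorem is proved in Appendix C. The criterion of LMR is the case $B=0$ of part (ii).

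**Theorem 3.1.** *Let $d\ge1$, and let $C$ be continuous with $C(0,0)\neq0$.*

*(i) If $C$ is the kernel of a stationary DPP, then it is equivalent to a kernel (3.1), or to $C_0(x-y)$ with $C_0$ real.*

*(ii) If $C$ has the form (3.1), a DPP with kernel $C$ exists if and only if (3.2) holds for an admissible $\Phi$. This $\Phi$ is unique, and $\rho=b\int\operatorname{tr}\Phi$.*

*(iii) Two pairs $(B,C_0)$ and $(B',C_0')$ as in (ii) give the same DPP if and only if, for some $a\in\mathbb R^d$, the second equals $(B,e^{ia\cdot x}C_0)$ or $(-B,e^{ia\cdot x}\overline{C_0})$.*

### 3.3 Isotropy

Under isotropy no regularity is needed. Let $L_k$ be the $k$th Laguerre polynomial. Appendix D proves the following theorem and corollary.

**Theorem 3.2.** *Let $d\ge2$. A stationary and isotropic point process on $\mathbb R^d$ is a DPP if and only if it is one of the following.*

*(a) The independent superposition of a Poisson process of intensity $\tau\ge0$ and the DPP with kernel*
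$$C(x,y)=\int\varphi(\xi)e^{2\pi i\xi\cdot(x-y)}\,d\xi,\tag{3.3}$$
*where $\varphi:\mathbb R^d\to[0,1]$ is radial and integrable.*

*(b) For $d=2$ only, the independent superposition of a Poisson process of intensity $\tau\ge0$ and the DPP with kernel*
$$C(x,y)=b\,e^{\pi ib(x_1y_2-x_2y_1)-\pi b\|x-y\|^2/2}\sum_{k=0}^\infty\lambda_kL_k(\pi b\|x-y\|^2),\tag{3.4}$$
*where $b>0$, $0\le\lambda_k\le1$ and $0<\sum\lambda_k<\infty$.*

*(c) A Poisson process whose intensity is random, equal to $\rho_1$ with probability $p$ and to $\rho_2$ otherwise, where $\rho_1>\rho_2\ge0$ and $0<p<1$.*

*Different entries of this list, with $\varphi$ taken modulo null sets, have different distributions.*

**Corollary 3.3.** *Let $d\ge2$. A continuous function $C$ with $C(0,0)\ne0$ is the kernel of a stationary and isotropic DPP if and only if $C$ or $C^T$ is equivalent to (3.3) or (3.4).*

In (a) and (b) we have $g\le1$, while in (c) $g$ is a constant greater than one. So non-Hermitian kernels cannot model isotropic clustering that decays with distance.

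### 3.4 Examples

First, we find all stationary and isotropic DPPs with the Gaussian pair correlation function $1-\exp(-2r^2/\alpha^2)$. Theorem 3.2 forces $\tau=0$ and $C_0(x)=\rho e^{-\|x\|^2/\alpha^2}$. For $d\ge3$, the bound $\rho\le(\sqrt\pi\alpha)^{-d}$ of LMR therefore holds for all such DPPs.

For $d=2$ and $b>0$, put $t=\pi\alpha^2b/2$. The identity $\sum_k s^kL_k(u)=(1-s)^{-1}e^{-us/(1-s)}$ gives
$$\lambda_k=\frac{\pi\alpha^2\rho}{1+t}\Big(\frac{1-t}{1+t}\Big)^k.$$
Including (3.3) as the case $t=0$, the process exists exactly when $0\le t\le1$ and $\rho\le(1+t)/(\pi\alpha^2)$. The maximal intensity is twice that of the LMR model, and only the Ginibre process attains it.

Second, the real alternative in Theorem 3.1(i) is needed. Let $C_0(x)=(1+x_1)e^{-\pi\|x\|^2}$. Its Fourier transform $\varphi(\xi)=(1-i\xi_1)e^{-\pi\|\xi\|^2}$ satisfies $|1-2\varphi|\le1$. Divide a cube into equal cells, and compress convolution by $C_0$ to the step functions. The result is a real matrix $K$ with $\|I-2K\|\le1$, which is a DPP kernel by Proposition 2.4 of Poinas (2024). Placing a uniform point in each selected cell gives a DPP whose kernel is the cell average of $C_0(x-y)$.

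As the mesh tends to zero, (2.1) shows that the Janossy densities $\sum_k(-1)^k\int\rho^{(n+k)}/k!$ converge. The limits are non-negative and define consistent DPPs on all cubes, so the DPP with kernel $C_0(x-y)$ exists. It has no Hermitian kernel, because $g(x,0)>1$ for $|x_1|>1$. For $d=1$ it is also invariant under reflection, so Theorem 3.2 fails on the line.

## 4 Concluding remarks

For $d\ge3$, the spectral models of LMR are all the stationary and isotropic DPPs whose pair correlation function tends to zero at short distances. In the plane exactly one further family occurs.

Without isotropy our answer is not complete. For continuous kernels, the remaining case is that of real translation invariant kernels that are not equivalent to symmetric ones, and for these we have no necessary and sufficient spectral condition. We have also not classified anisotropic DPPs with discontinuous kernels.

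# Appendices

## A Proof of Theorem 2.1 and Corollary 2.2

Let $C$ be a function on $E\times E$, where $E$ is any set. Its *cycle products* are the numbers $C(x_1,x_2)\cdots C(x_n,x_1)$. Two points are *linked* if $q(x,y)\ne0$, and a *chain* is a sequence of successively linked points. A set is *connected* if any two of its points are joined by a chain within it.

Suppose $E$ is connected and $C,C'$ have the same cycle products. Fix $o\in E$, choose a chain $x=x_0,\dots,x_k=o$, and set
$$h(x)=\prod_{j<k}\frac{C'(x_j,x_{j+1})}{C(x_j,x_{j+1})}.\tag{A.1}$$
Reversing the chain inverts this ratio, because the cycles of length two agree. The cycle that steps from $x$ to $y$ and returns along chains through $o$ then gives (2.2).

For continuous kernels on $\mathbb R^d$ with non-vanishing diagonal, nearby points are linked. So $\mathbb R^d$ is connected, and $h$ is continuous, since $x$ can be varied with the rest of the chain fixed.

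A *cut* is a partition $(A,A')$ into sets of at least two points such that $C$ has rank at most one on both $A\times A'$ and $A'\times A$. Loewy (1986) proved that if an irreducible matrix of order at least four has no cut, then every matrix with the same principal minors is diagonally similar to it or to its transpose. We first extend this to infinite connected sets.

**Lemma A.1.** *Let $E$ be infinite, connected and without cuts. If $C'$ has the same principal minors as $C$, then it has the same cycle products as $C$ or as $C^T$.*

*Proof.* Let $F\subset E$ be finite and connected, with $|F|\ge4$. Say that a cut *splits* $F$ if each side contains at least two points of $F$.

Some finite connected $G\supseteq F$ has no cut splitting $F$. Otherwise, by restriction, every finite superset of $F$ has such a cut. Since the rank conditions involve only $2\times2$ minors, compactness of $\{0,1\}^E$ would then give a cut of $E$.

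Take such a $G$ of minimal size, and suppose it has a cut $(A,A')$, labelled so that $|A\cap F|\le1$. Choose linked points $a\in A$ and $a'\in A'$, with $a\in F$ if $A$ meets $F$. This is possible because $F$ and $G$ are connected. Every row of the block $A\times A'$ is a multiple of row $a$, and every column of the block $A'\times A$ is a multiple of column $a$.

A point of $A'$ that is linked to $A$ is therefore linked to $a$, so $G'=A'\cup\{a\}$ is connected. It contains $F$. Moreover, a cut $(P,P')$ of $G'$ that splits $F$, with $a\in P$, would give a cut $(P\cup A,P')$ of $G$ that splits $F$. Thus $G'$ contradicts minimality, and $G$ has no cut.

By Loewy's theorem, the cycle products of $C'$ on $F$ all agree with those of $C$, or all with those of $C^T$. Any two cycles lie in a common $F$, so one alternative holds throughout $E$. ∎

*Proof of Theorem 2.1.* If $\mathbb R^d$ has no cut, apply Lemma A.1 and (A.1). Suppose instead that $(A,A')$ is a cut, and put $R(x,y)=C(x,y)/\sqrt{\rho(x)\rho(y)}$. The rank conditions extend to the closures, and $Z=\bar A\cap\bar A'$ is non-empty. For $z\in Z$,
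$$R(x,y)=R(x,z)R(z,y)\quad\text{on }(\bar A\times\bar A')\cup(\bar A'\times\bar A).\tag{A.2}$$

If $Z$ contains a second point $z'$, then (A.2) gives $g(z,z')=0$ and $g(z,\cdot)=g(z',\cdot)$. By hypothesis $X$ is then stationary, and $z-z'$ is a period of $g(\cdot,0)$. For a small ball $D$ and $S=\bigcup_{j=1}^n(D+j(z-z'))$, we get $g\le1/2$ on $S\times S$. Hence
$$\operatorname{Var}N(S)\le\rho|S|-\rho^2|S|^2/2,$$
which is negative for large $n$. So $Z=\{z\}$.

The sets $\bar A\setminus\{z\}$ and $\bar A'\setminus\{z\}$ now disconnect $\mathbb R^d\setminus\{z\}$. Thus $d=1$, the two sets are half-lines, and $X$ is stationary. By (A.2), $1-g(t,0)$ is multiplicative in $t\ge0$, so it equals $e^{-2\kappa|t|}$ for some real $\kappa$. Also, for $x\le z\le y$, both cycle products of $R$ on $\{x,z,y\}$ equal $e^{-2\kappa(y-x)}$.

The sum and product of the two cycle products on a triple are determined by the principal minors. So, by stationarity, every normalized continuous kernel $R'$ of $X$ satisfies
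$$R'(0,x)R'(x,y)R'(y,0)=e^{-\kappa(|x|+|x-y|+|y|)}.$$
Hence every such $R'$ is equivalent to $e^{-\kappa|x-y|}$, through $h(x)=e^{-\kappa|x|}/R'(0,x)$. ∎

*Proof of Corollary 2.2.* Suppose the DPP exists. Then $\bar C$ is also a kernel of it, so Theorem 2.1 leaves two cases.

If $\bar C(x,y)=h(x)C(x,y)/h(y)$, then $|h|$ is locally constant. We may therefore write $h=e^{2i\theta}$ with $\theta$ real and continuous. The kernel $e^{i\theta(x)}C(x,y)e^{-i\theta(y)}$ is then real, which is excluded.

Hence $\bar C(x,y)=h(x)C(y,x)/h(y)$. For nearby points $h(x)/h(y)=|C(x,y)|^2/q(x,y)>0$, so we may take $h>0$. Then $h(x)^{-1/2}C(x,y)h(y)^{1/2}$ is Hermitian with non-negative principal minors, and so satisfies (C1). The Macchi–Soshnikov criterion gives (C2), as well as the converse. ∎

## B Normal forms of stationary kernels

Let $X$ be stationary with kernel $C$, and write $q(x,y)=q(x-y)$. Throughout this appendix we assume that $\Lambda=\{u:q(u)\ne0\}$ has positive measure. This is automatic if $C$ is continuous and $\rho>0$.

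We first adapt (A.1) to Borel kernels. Let $E=\{\eta_1,\eta_2,\dots\}$ be an independent sample from the standard normal distribution $\nu$ on $\mathbb R^d$. As $\Lambda=-\Lambda$, the convolution $1_\Lambda*1_\Lambda$ is positive near zero. So any two points are joined by a set of chains of positive measure, and $E$ is almost surely connected.

If $C$ and $C'$ have the same cycle products a.e., Fubini's theorem lets us fix $E$ so that, for almost all $(x,y)$, the products agree on $E\cup\{x,y\}$ and both points are linked to $E$. Use (A.1) with $o=\eta_1$ and the first chain through $E$ in some enumeration. This gives a Borel $h$, so $C'\simeq C$.

The function $h$ is unique up to a constant, since a ratio of two choices has almost every $u\in\Lambda$ as a period. For a Borel family $C'_t$, $t\in\mathbb R^d$, the construction is jointly Borel and valid for almost all $t$.

We also use the classification of multipliers. If a Borel function $\omega:\mathbb R^d\times\mathbb R^d\to\mathbb C\setminus\{0\}$ satisfies
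$$\omega(s,t+x)\,\omega(t,x)=\omega(s,t)\,\omega(s+t,x)\quad\text{a.e.},\tag{B.1}$$
then $\omega(s,t)=e^{t\cdot Ms}k(s+t)/(k(s)k(t))$ a.e., with $M$ complex skew-symmetric and $k$ Borel and nowhere zero. If $\omega$ is continuous, $k$ can be taken continuous. See Bargmann (1954) and Chapter VII of Varadarajan (1985), and Moore (1976) for the treatment of null sets.

**Lemma B.1.** *If $C(\cdot+t,\cdot+t)\simeq C$ for every $t$, then $C$ is equivalent to*
$$C_0(x-y)\,e^{x\cdot My}\tag{B.2}$$
*with $M$ complex skew-symmetric. If $C$ is continuous, so is $C_0$.*

*Proof.* Write $C(x+t,y+t)=h_t(x)C(x,y)/h_t(y)$. By (A.1), $h_t(x)$ can be taken jointly Borel, and jointly continuous if $C$ is continuous. Uniqueness gives
$$h_s(x+t)h_t(x)=\omega(s,t)h_{s+t}(x)$$
for some function $\omega$.

Move the origin so that the first identity holds at $y=0$ and the second at $x=0$, for almost all values of the other variables. Such a move changes (B.2) only by an equivalence. After normalizing $h_t(0)=1$, we have $\omega(s,t)=h_s(t)$, and (B.1) follows. Hence
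$$C(x,y)=\omega(y,x-y)C(x-y,0)=\frac{k(x)}{k(y)}\,\frac{C(x-y,0)}{k(x-y)}\,e^{x\cdot My}.\qquad∎$$

**Lemma B.2.** *If $(M,C_0)$ and $(M',C_0')$ give equivalent kernels (B.2) of $X$, then $M'=M$ and $C_0'(x)=e^{a\cdot x}C_0(x)$ for a unique $a\in\mathbb C^d$.*

*Proof.* Let $h$ be as in (2.2). For almost all $u\in\Lambda$ there is a constant $c(u)$ with
$$h(y+u)/h(y)=c(u)e^{u\cdot(M'-M)y}.$$
Computing $h(y+u+v)/h(y)$ in two orders gives $e^{2u\cdot(M'-M)v}=1$ a.e. on $\Lambda^2$, so $M'=M$. The vectors $u$ for which $h(\cdot+u)/h$ is constant thus form a subgroup of positive measure, which must be $\mathbb R^d$. The constant is measurable and multiplicative in $u$, so $h$ is a multiple of an exponential. The vector $a$ is unique because $|\Lambda|>0$. ∎

To exclude a real part in $M$, we show that it would produce cycle products too large for the principal minors of a stationary process.

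**Lemma B.3.** *Let $A=(a_{ij})$ have order $n\ge2$, with principal submatrices $A_J$. If $\theta>0$ and $\sum_{J\neq\emptyset}\theta^{|J|}|\det A_J|<1$, then*
$$|a_{12}a_{23}\cdots a_{n1}|^{1/n}\le2\sqrt n/\theta.$$

*Proof.* Call the left side $\sigma$, and assume $\sigma>0$. After a diagonal similarity, every entry on the cycle has modulus $\sigma$. Let $v$ have independent coordinates, uniform on the complex unit disc. Given all coordinates except $v_{i+1}$, the number $(Av)_i$ is uniform on a disc of radius $\sigma$. So $|(Av)_i|<\sigma/(2\sqrt n)$ has probability at most $1/(4n)$.

Some $v\ne0$ avoids all these events. The diagonal matrix $D$ with entries $v_i/(Av)_i$ satisfies $DAv=v$ and $\|D\|\le2\sqrt n/\sigma$. Expanding in principal minors shows that $\det(I-DA)\ne0$ whenever $\|D\|\le\theta$. Hence $2\sqrt n/\sigma>\theta$. ∎

**Lemma B.4.** *If $X$ has kernel (B.2) with $C_0$ locally bounded, then $\operatorname{Re}M=0$.*

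*Proof.* Suppose $M_1=\operatorname{Re}M\ne0$. Choose a bounded symmetric set $\Lambda_0$ of positive measure on which $|C_0|$ is bounded away from zero. Choose $\delta>0$ with $|\Lambda_0\cap(\Lambda_0+u)|\ge|\Lambda_0|/2$ for $\|u\|\le3\delta$. Choose $e,e'$ of length $\delta$ with $e\cdot M_1e'>0$.

For $n$ divisible by four, let $z_1,\dots,z_n$ be the closed walk taking $n/4$ steps of each of $e,e',-e,-e'$ in turn. Then $\sum z_i\cdot M_1z_{i+1}=n^2e\cdot M_1e'/8$. Take $x_i$ independent and uniform on the balls of radius $\delta$ about $z_i$. Given these, take $y_i$ independent and uniform on $(x_i+\Lambda_0)\cap(x_{i+1}+\Lambda_0)$. Put $A=[C](x_1,y_1,\dots,x_n,y_n)$.

Write these $2n$ points as $\zeta_j+\varepsilon_j$, where $\zeta=(z_1,z_1,\dots,z_n,z_n)$ and $\|\varepsilon_j\|\le r$ with $r$ independent of $n$. By skew-symmetry, the real exponents along the cycle add up to
$$\sum\zeta_j\cdot M_1\zeta_{j+1}+\sum\varepsilon_j\cdot M_1(\zeta_{j+1}-\zeta_{j-1}+\varepsilon_{j+1})=\frac{n^2}8\,e\cdot M_1e'+O(n).$$
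So the geometric mean of the moduli along the cycle is at least $c_1e^{c_2n}$, with $c_1,c_2>0$.

On the other hand, any $k$ of the points have a joint density bounded by $c_3^k$ and supported on a product of balls of radius $r$. Let $N$ count the points of $X$ in one such ball. Hölder's inequality and stationarity give, for $|J|=k$,
$$\mathrm E|\det A_J|=\mathrm E\det A_J\le c_3^k\,\mathrm EN^k\le c_3^k\,k!\,\mathrm Ee^N,$$
and $\mathrm Ee^N<\infty$ by (2.1). Therefore
$$\mathrm E\sum_{J\neq\emptyset}\theta^{|J|}|\det A_J|\le\mathrm Ee^N\sum_{k\ge1}(2nc_3\theta)^k<1$$
for $\theta=c_4/n$ with $c_4$ small. For some realization, Lemma B.3 then bounds the geometric mean by $O(n^{3/2})$. This is a contradiction for large $n$. ∎

## C Proof of Theorem 3.1

Let $\mathcal H$ be the Hilbert space of families $G(\xi)$ of Hilbert–Schmidt operators on $L^2(\mathbb R^m)$, with $\|G\|^2=b\int\operatorname{tr}(GG^*)\,d\xi$. The Weyl transform
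$$\hat f(\xi)=\int f(x)U_\xi(x)^*\,dx$$
extends to a unitary map from $L^2(\mathbb R^d)$ onto $\mathcal H$. This is Theorem 1.30 of Folland (1989), rescaled and combined with Plancherel's theorem in $x'''$. An admissible $\Phi$ lies in $\mathcal H$, and pairing it with $\hat f$ shows that (3.2) is its inverse transform.

**Lemma C.1.** *Let $T$ be the integral operator with kernel (3.1), where $C_0$ is bounded and Borel. Then*
$$0\le\langle Tf,f\rangle\le\|f\|^2\quad\text{for all compactly supported }f\in L^2\tag{$*$}$$
*if and only if (3.2) holds a.e. for an admissible $\Phi$. In that case $\Phi=\hat C_0$ and $b\int\operatorname{tr}\Phi\le\|C_0\|_\infty$.*

*Proof.* A direct calculation gives $U_\xi(x)U_\xi(y)=e^{-\pi ix\cdot By}U_\xi(x+y)$. Consequently, for compactly supported $f\in L^2$,
$$\widehat{Tf}=\hat f\,\hat C_0.$$
This holds first for integrable $C_0$, and then for $C_0\in L^2$ by approximation. If $\hat C_0$ is admissible, $(*)$ follows.

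Conversely, assume $(*)$, so that $T$ extends to an operator with $0\le T\le I$. Let $f_\varepsilon$ be the uniform probability density on the ball of radius $\varepsilon$ about zero. Then
$$\|Tf_\varepsilon\|^2\le\langle Tf_\varepsilon,f_\varepsilon\rangle\le\|C_0\|_\infty.$$
Since $Tf_\varepsilon\to C_0$ a.e., Fatou's lemma gives $C_0\in L^2$. Put $\Phi=\hat C_0$.

Passing to a.e. convergent subsequences extends $\widehat{Tf}=\hat f\Phi$ to all $f\in L^2$. Thus $0\le b\int\operatorname{tr}(G\Phi G^*)\le\|G\|^2$ for every $G\in\mathcal H$. Take $G$ to be an indicator function of $\xi$ times the projection on a vector from a countable dense set. This yields $0\le\Phi\le I$ a.e.

Finally, $\hat f_\varepsilon(\xi)\to I$ strongly. So Fatou's lemma gives $b\int\operatorname{tr}\Phi\le\liminf\langle Tf_\varepsilon,f_\varepsilon\rangle\le\|C_0\|_\infty$. ∎

*Proof of (i).* For a motion $\gamma$, put $C_\gamma(x,y)=C(\gamma x,\gamma y)$. If $X$ is invariant under $\gamma$, Theorem 2.1 gives $C_\gamma\simeq C$ or $C_\gamma\simeq C^T$. In both cases $C_{\gamma^2}\simeq C$. Every translation is a square, so Lemmas B.1 and B.4 reduce $C$ to (B.2) with $M=\pi iB$.

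Now apply Theorem 2.1 and Lemma B.2 to $\bar C$. If $\bar C\simeq C$, then $B=0$ and $\overline{C_0(x)}=e^{a\cdot x}C_0(x)$. Taking moduli shows that $a$ is imaginary, and so $e^{a\cdot x/2}C_0(x)$ is real.

If $\bar C\simeq C^T$, then $\overline{C_0(x)}=e^{a\cdot x}C_0(-x)$. Applying this identity twice shows that $a$ is real. Then $e^{-a\cdot x/2}C_0(x)$ has the symmetry required in (3.1).

*Proof of (ii).* If the DPP exists, the matrices $[C]$ are Hermitian with non-negative principal minors. Hence (C1) holds and $|C_0|\le\rho$. For a continuous kernel (3.1), the pair (C1)–(C2) is equivalent to $(*)$. Both directions now follow from the Macchi–Soshnikov criterion and Lemma C.1.

*Proof of (iii).* Transposition replaces $(B,C_0)$ by $(-B,\overline{C_0})$. Apply Theorem 2.1 and Lemma B.2. The exponent is imaginary because $|C_0|$ and $|C_0'|$ are even. ∎

## D Proof of Theorem 3.2 and Corollary 3.3

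### D.1 The listed processes are determinantal

The DPP with kernel (3.3) exists by the case $B=0$ of Theorem 3.1(ii). For $d=2$ and $b>0$, put $\ell_k(x)=L_k(\pi b\|x\|^2)e^{-\pi b\|x\|^2/2}$. These functions form an orthogonal basis of the radial functions in $L^2(\mathbb R^2)$. Moreover $\ell_k(x)=\operatorname{tr}(P_kU(x))$, where $P_k$ projects on the suitably scaled $k$th Hermite function (Folland, 1989, Theorem 1.104).

So $b\sum\lambda_k\ell_k$ has Weyl transform $\sum\lambda_kP_k$. The non-zero radial functions of the form (3.2) therefore give exactly the kernels (3.4), and these DPPs exist. Both (3.3) and (3.4) are unchanged by rotations.

Superposing a Poisson process adds $\tau$ to the diagonal of the kernel, since $\det(A+\tau I)=\sum_J\tau^{n-|J|}\det A_J$.

For (c), recall that the $n\times n$ matrix with $\rho$ on the diagonal, $c_+$ above it and $c_-\neq c_+$ below it has determinant
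$$\frac{c_+(\rho-c_-)^n-c_-(\rho-c_+)^n}{c_+-c_-}.\tag{D.1}$$
Take $\rho=p\rho_1+(1-p)\rho_2$, $c_+=\rho-\rho_2$ and $c_-=\rho-\rho_1$. Then (D.1) equals $p\rho_1^n+(1-p)\rho_2^n$. So a kernel is obtained by setting $C(x,y)$ equal to $c_+$, $\rho$ or $c_-$ according as $x$ precedes, equals or follows $y$ lexicographically.

For the converse, let $X$ be stationary and isotropic with Borel kernel $C$. We may assume $\rho>0$. The function $q$ is real, radial, locally integrable and at most $\rho^2$. Call a Borel set $W$ a *measurable cut* if $W$ and $W^c$ have positive measure and $C$ is a.e. of the form $\alpha(x)\beta(y)$ on each of $W\times W^c$ and $W^c\times W$. There are three cases.

### D.2 The case $q=0$

We show that all cycle products of length at least two vanish a.e. Then $\rho^{(n)}=\rho^n$, and $X$ is Poisson.

Otherwise, let $n\ge3$ be the shortest length for which this fails. Discard the null set of $n$-tuples that contain a shorter non-zero cycle of length at least two. Let $\Omega$ consist of the remaining tuples that carry a non-zero $n$-cycle in some order.

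For a tuple in $\Omega$, the entries on that cycle are the only non-zero off-diagonal entries, since any other would close a shorter cycle. So $\Omega$ is a.e. equal to $\{\rho^{(n)}\ne\rho^n\}$, and it is invariant under motions. Each tuple in $\Omega$ determines a cyclic order of its indices. Two such tuples that differ in one coordinate have the same order, because they share the directed path through the other $n-1$ points.

By the Lebesgue density theorem, there is a product $P=D_1\times\dots\times D_n$ of balls of equal radius in which $\Omega$ has density above $1-1/(2n+2)$. For a motion $\gamma$, take two independent uniform tuples in $\gamma P$, and change one into the other coordinate by coordinate. With probability above $1/2$, all $n+1$ tuples lie in $\Omega$. Hence one cyclic order occupies more than half of $\gamma P$.

The proportions are continuous in $\gamma$ and the motion group is connected, so this order does not depend on $\gamma$. Let $j$ follow $i$ in it, and choose a motion exchanging $D_i$ and $D_j$. Then $C\neq0$ on more than half of $D_i\times D_j$ and on more than half of $D_j\times D_i$. This contradicts $q=0$.

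### D.3 The case $q\neq0$ without a measurable cut

We first show that the sample $E$ of Appendix B almost surely has no cut. Call two points *twins* if their rows of $C$ agree a.e. up to a non-zero factor, and likewise their columns. A class of twins of positive measure would contain a measurable cut. So almost surely no two points of $E$ are twins. The laws of large numbers used below hold almost surely for all choices of points from the countable set $E$ simultaneously.

Suppose $(A,A')$ is a cut of $E$, and choose linked $a\in A$ and $a'\in A'$. Let $V$ be the set of $(x,y)$ violating at least one of
$$C(x,y)C(a,a')=C(x,a')C(a,y),\qquad C(y,x)C(a',a)=C(y,a)C(a',x).$$
Then $V$ does not meet $A\times A'$. Along a subsequence, $n^{-1}\sum_{i\le n}1_A(\eta_i)\delta_{\eta_i}$ converges weakly to $w\,d\nu$ for some $0\le w\le1$. The corresponding measures for $A'$ converge to $(1-w)\,d\nu$.

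Approximate $1_V$ in $L^1(\nu\otimes\nu)$ by bounded continuous functions from a fixed countable family. The law of large numbers for U-statistics controls the empirical approximation error, and gives
$$\iint_Vw(x)(1-w(y))\,d\nu(x)\,d\nu(y)=0.$$
Unless $w=0$ a.e. or $w=1$ a.e., a suitable set between $\{w=1\}$ and $\{w>0\}$ is then a measurable cut.

If $w=0$, take $x\in A\setminus\{a\}$. The law of large numbers gives $(x,y)\notin V$ for almost all $y$. So the row and column of $x$ are multiples of those of $a$. The factors are non-zero because $q\ne0$, so $x$ and $a$ are twins. The case $w=1$ is symmetric. Thus $E$ has no cut.

Let $C'$ be another kernel of $X$. By Lemma A.1, its cycle products on $E$ are those of $C$ or those of $C^T$. One alternative has positive probability. As $E$ contains infinitely many independent tuples of each length, that alternative holds a.e. on $\mathbb R^d$. Hence $C'\simeq C$ or $C'\simeq C^T$.

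Translations and rotations are squares, so they preserve $C$ up to equivalence, as in Appendix C. By Lemma B.1 we may assume (B.2). For $Q\in SO(d)$, Lemma B.2 gives
$$Q^TMQ=M,\qquad C_0(Qx)=e^{a(Q)\cdot x}C_0(x).$$
The first identity forces $M=0$ when $d\ge3$.

The map $a$ has a Borel graph and satisfies $a(Q'Q)=Q^Ta(Q')+a(Q)$. It thus defines a Borel anti-homomorphism from $SO(d)$ to the affine group of $\mathbb C^d$, and so is continuous. Averaging over $Q'$ gives a vector $a_0$ with $a_0=Q^Ta_0+a(Q)$. Replacing $C_0$ by $e^{a_0\cdot x}C_0(x)$, we may assume that $C_0$ is radial.

Since $\bar C$ is equivalent to $C$ or $C^T$, Lemma B.2 gives $\overline{C_0}=e^{a\cdot x}C_0$, and radial symmetry forces $a=0$. So $C_0$ is real and $C_0^2=q\le\rho^2$. Lemma B.4 now shows that $C$ has the form (3.1).

It remains to verify $(*)$. The matrices $[C]$ are a.e. non-negative definite. Averaging their quadratic forms over $n$ independent uniform points in a cube $S$, and letting $n\to\infty$, gives the lower bound. Let $T_S$ be the compression of $T$ to $L^2(S)$. The expansion of the regularized Fredholm determinant (Simon, 2005, Chapter 9) gives, for $0\le t<1$,
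$$0<\mathrm E(1-t)^{N(S)}=e^{-t\rho|S|}\,{\det}_2(I-tT_S).$$
So $T_S$ has no eigenvalue above one, and $(*)$ holds.

By Lemma C.1, $C_0$ agrees a.e. with a radial function (3.2) whose value at zero is $\rho-\tau$ for some $\tau\ge0$. Transposing if necessary, Section D.1 shows that $X$ has the product densities of a process in (a) or (b). By (2.1) it has the same distribution.

### D.4 The case $q\ne0$ with a measurable cut $W$

Call a partition of $\{1,\dots,n\}$ into two classes *realizable* at $(x_1,\dots,x_n)$ if the motions placing the two classes of points on opposite sides of $W$ have positive Haar measure. We use three facts.

- Realizability is an open condition, by continuity of translation in $L^1_{\rm loc}$. It persists when a point is repeated within its class.
- If a motion invariant identity holds a.e. on the tuples that $W$ divides according to a partition, then it holds a.e. where that partition is realizable. This follows from Fubini's theorem.
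- Any two distinct points are separated by some realizable partition. Otherwise almost all vectors of some fixed positive length would be periods of $1_W$. The periods form a closed group and a sphere generates $\mathbb R^d$, so $1_W$ would be a.e. constant.

The function $q(x-y)$ has rank at most one on $W\times W^c$ and on $W^c\times W$. Apply the three facts to its $2\times2$ minors near $(x_0,x_0,y_0,y_0)$, where $x_0\neq y_0$. We obtain $q(x-y)=\alpha(x)\beta(y)$ on a product of small balls about $x_0$ and $y_0$.

Unless this product vanishes, integration against test functions shows that $\alpha$ and $\beta$ are smooth. The identity $\beta\nabla\alpha+\alpha\nabla\beta=0$ then makes $q$ locally a multiple of an exponential. Being radial, $q$ is locally constant away from the origin, and hence constant. Since $\operatorname{Var}N(S)=\rho|S|-q|S|^2$, we have $q<0$.

Suppose $z$ lies on one side of $W$ and $x_1,\dots,x_{n-1}$ lie on the other. Their determinant depends on $z$ only through
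$$C(x_i,z)C(z,x_j)=q\,C(x_i,z)/C(x_j,z),$$
and these ratios do not depend on $z$. So $\rho^{(n)}$ is locally independent of any argument that a realizable partition isolates. If $n-1$ of the arguments can each be isolated, stationarity makes $\rho^{(n)}$ locally constant.

For three distinct points, the third fact shows that at least two can be isolated. The space of tuples of distinct points is connected because $d\ge2$. So $\rho^{(3)}$ is constant.

For almost every $o$, consider the equivalent kernel $C'(x,y)=C(o,x)C(x,y)/C(o,y)$. We have
$$C'(x,y)C'(y,x)=q,\qquad\rho^{(3)}=\rho^3-3\rho q+q\,\big(C'(x,y)+C'(y,x)\big).$$
So $\{C'(x,y),C'(y,x)\}=\{c_+,c_-\}$ for real constants $c_+>0>c_-$ that do not depend on $o$. Write $x\to y$ when $C'(x,y)=c_+$. We claim that almost every triple is transitive for this relation.

The two cycle products on a triple add up to $q(c_++c_-)$ if it is transitive, and to $c_+^3+c_-^3$ if it is cyclic. The difference is $(c_++c_-)(c_+-c_-)^2$. So the value of $\rho^{(3)}$ proves the claim unless $c_-=-c_+$.

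In that case, the Pfaffian formula for a skew-symmetric matrix gives
$$\rho^{(4)}(o,x,y,z)=\rho^4+6\rho^2c_+^2+\chi c_+^4,$$
where $\chi=9$ if $x,y,z$ is cyclic and $\chi=1$ otherwise. If $W$ separates $\{o,x\}$ from $\{y,z\}$, then $C'(x,y)=C'(x,z)$, so $\chi=1$. Since $\rho^{(4)}$ is symmetric, it is thus locally constant wherever a partition into two pairs is realizable.

At any other quadruple of distinct points, the third fact shows that at least three points can be isolated. So $\rho^{(4)}$ is locally constant there too. Hence $\chi=1$ a.e., which proves the claim.

Almost every tuple can now be ordered so that $[C']$ is the matrix in (D.1). Therefore $\rho^{(n)}=p\rho_1^n+(1-p)\rho_2^n$, where
$$p=\frac{c_+}{c_+-c_-},\qquad\rho_1=\rho-c_-,\qquad\rho_2=\rho-c_+.$$
The void probability $pe^{-\rho_1|S|}+(1-p)e^{-\rho_2|S|}$ is at most one for every $S$, so $\rho_2\ge0$. This is case (c).

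### D.5 Distinctness and continuous kernels

Case (c) is recognized by $g>1$, and its product densities determine the mixing distribution. In (a) and (b) with $\rho>0$, the limit of $g$ at distance zero is $1-(1-\tau/\rho)^2$. This determines $\tau$, and hence the product densities of the other component. Theorem 3.1(iii) and radial symmetry then determine $\varphi$, or $b$ and $(\lambda_k)$. This completes the proof of Theorem 3.2.

If $X$ has a continuous kernel and $\rho>0$, then $g$ tends to zero at distance zero. So $X$ is of type (a) or (b) with $\tau=0$, and Corollary 3.3 follows from Theorem 2.1. ∎
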